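\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lk}{Lk}

\title{On the recognition of well-formed neural codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural code is well-formed if it can be drawn in the plane by simple closed curves in general position so that every zone is connected. The toric criteria for inductively pierced codes assume this property, and Hoch, Muthiah, and Obatake asked how to recognize it. We determine the complexity of this problem for codes given as lists of codewords. When at most three neurons fire together, we classify the well-formed codes, recognize them in polynomial time, and show that they all have convex well-formed diagrams. When four neurons may fire together, well-formedness is NP-complete, and the existence of a convex well-formed diagram is complete for the existential theory of the reals. Well-formedness is also NP-complete for $k$-inductively pierced codes with $k$ unbounded, although we show that all such codes are convex in the plane.
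\end{abstract}

\section{Introduction}

A place cell is a neuron that is active while an animal occupies one region of its surroundings, called its place field \cite{OD}. Recording which place cells are active together produces a neural code, and one would like to recover a picture of the place fields from the code alone. The most natural pictures are the \emph{well-formed} Euler diagrams, in which boundaries cross generically and each firing pattern occupies a single region. Since place fields are roughly convex, one would also like the curves to be convex.

Gross, Obatake, and Youngs \cite{GOY} approached this problem through the inductively pierced diagrams of Stapleton, Zhang, Howse, and Rodgers \cite{SZHR}. They, and then Hoch, Muthiah, and Obatake \cite{HMO}, looked for signatures of piercings in the toric ideal of a code. These signatures presuppose that the code is well-formed, and \cite{HMO} closes by asking which codes are well-formed and realizable in the plane. Curry, Jeffs, Youngs, and Zhao \cite{CJYZ} have since characterized the inductively pierced codes and determined which of them have well-formed diagrams made of circles. For general codes, Flower, Fish, and Howse \cite{FFH} give a criterion for well-formedness, but it involves a search through exponentially many plane graphs. Drawing problems in which boundaries may overlap are NP-complete, by work of Johnson and Pollak \cite{JP} and Chow \cite{Chow}. If well-formedness is not required, convexity in the plane is decidable \cite{BJ}, and convexity is hard for the existential theory of the reals, $\ER$, by a construction whose codewords have unbounded size \cite{KLR}. To our knowledge the complexity of well-formedness itself, with or without convexity, has remained open.

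In this paper we settle both versions and find the point at which they become hard. Call a code $k$-sparse if its codewords have at most $k$ active neurons. Theorem~\ref{thm:three} classifies the well-formed 3-sparse codes: they are obtained by 0- and 1-piercings inside existing place fields from planar simplicial complexes without holes. They all have convex well-formed diagrams and can be recognized in polynomial time. For 4-sparse codes, Theorem~\ref{thm:four} shows that well-formedness is NP-complete, and Theorem~\ref{thm:convex} shows that the existence of a convex well-formed diagram is $\ER$-complete, even if the code is known to be well-formed.

Theorem~\ref{thm:pierced} shows that well-formedness is NP-complete even for inductively pierced codes, when the rank of the piercings is not bounded. The difficulty there does not come from convexity. Lienkaemper \cite{L} realized $k$-inductively pierced codes by balls in $\R^{k+1}$, and Proposition~\ref{prop:planar} shows that with general convex sets the plane suffices for every $k$.

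Section 2 contains definitions and the results that we quote. The theorems are proved in Section 3, and Section 4 describes consequences and further questions.

\section{Background}

Our definitions are those of \cite{GOY,HMO}, with codewords written as sets. We abbreviate $\{a,b,c\}$ to $abc$ and $\sigma\cup\{i\}$ to $\sigma i$.

\begin{defn}
A \emph{code} $\C$ is a family of subsets, called \emph{codewords}, of a finite set of \emph{neurons}. We assume that $\emptyset\in\C$ and that each neuron lies in some codeword. The code is \emph{$k$-sparse} if $|\sigma|\le k$ for all $\sigma\in\C$. An algorithm receives a code as the list of its codewords.
\end{defn}

\begin{defn}
Given \emph{place fields} $U_i\subseteq\R^2$, the \emph{label} of a point $x$ is $\{i: x\in U_i\}$, and the points with a given label form a \emph{zone}. The fields \emph{realize} $\C$ if $\C$ is the set of labels. A code is \emph{convex in the plane} if it is realized by convex open sets in $\R^2$.
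\end{defn}

\begin{defn}
A \emph{diagram} of $\C$ is a realization in which each $U_i$ is the open region bounded by a simple closed curve $\lambda_i$. It is \emph{well-formed} if
\begin{itemize}
\item the curves meet in finitely many points, and cross wherever they meet;
\item no point lies on three curves;
\item every zone is connected.
\end{itemize}
A code is \emph{well-formed} if it has a well-formed diagram. It is \emph{convex well-formed} if it has a well-formed diagram in which every $U_i$ is convex.
\end{defn}

Given the first two conditions, the third says that different faces of the diagram have different labels, so we identify zones with faces. The crossings cut the curves into \emph{pieces}. A piece of $\lambda_i$ with label $\sigma$ lies between the zones $\sigma$ and $\sigma i$, which are then \emph{adjacent}. A crossing of $\lambda_i$ and $\lambda_j$ with label $\sigma$ touches the zones $\sigma,\sigma i,\sigma j,\sigma ij$.

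\begin{defn}
The graph $Q(\C)$ joins two codewords when they differ in exactly one neuron. The \emph{dual graph} of a well-formed diagram is the subgraph of $Q(\C)$ given by adjacent zones. The \emph{crossing graph} $\Gamma(\C)$ joins neurons $i$ and $j$ when $\sigma\cap\{i,j\}$ takes all four values as $\sigma$ ranges over $\C$.
\end{defn}

Disjoint curves bound nested or disjoint fields. Hence, in any well-formed diagram of $\C$, two curves cross exactly when their neurons are joined in $\Gamma(\C)$.

\begin{defn}
Suppose that $\sigma\subseteq\tau$, that $|\tau\setminus\sigma|=k$, and that $\C$ contains every $\rho$ with $\sigma\subseteq\rho\subseteq\tau$. A \emph{$k$-piercing} of $\C$ at $[\sigma,\tau]$ adds a new neuron $j$ and the codewords $\rho j$ for these $\rho$. We also call $j$ itself a $k$-piercing, and we call it \emph{inner} if $\sigma\ne\emptyset$. A code is \emph{$k$-inductively pierced} if it arises from $\{\emptyset\}$ by piercings of rank at most $k$, and \emph{inductively pierced} if this holds for some $k$.
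\end{defn}

\begin{ex}
The code $\{\emptyset,1,3,13,23,123\}$ arises from $\{\emptyset,1,3,13\}$ by an inner 1-piercing at $[3,13]$. It has a well-formed diagram made of three circles. A ring of four discs realizes $\{\emptyset,1,2,3,4,12,23,34,14\}$, but the zone $\emptyset$ is disconnected. By Theorem~\ref{thm:three}, this code is not well-formed.
\end{ex}

The class $\ER\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the solvability of a system of polynomial equations and inequalities over $\R$. To \emph{break} a vertex of degree $d$ in a multigraph is to replace it by $d$ vertices of degree one, one for each incident edge-end. We write $M_S$ for the result of breaking a set $S$ of vertices of $M$.

A \emph{simple pseudoline arrangement} consists of the graphs of $n$ continuous functions $\R\to\R$ such that any two meet exactly once, crossing there, and no three meet. We number them by their order at the far left. The arrangement is \emph{stretchable} if there is such an arrangement of straight lines in which each line meets the others in the same left-to-right order.

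\begin{prop}[Known results]\label{prop:known}\leavevmode
\begin{enumerate}
\item \textup{\cite{DR}} Given a planar 5-regular multigraph $M$, it is NP-complete to decide whether $M_S$ is a tree for some $S$.
\item \textup{\cite{Mnev,Shor}; see \cite{Mat}.} Stretchability of simple pseudoline arrangements is $\ER$-complete.
\item \textup{\cite{EHM}} A problem lies in $\ER$ if its yes-instances have certificates, made of polynomially many real numbers and bits, that can be verified in polynomial time on a real RAM.
\item \textup{\cite{GR}} Whether a simplicial complex of dimension at most two embeds in the plane can be decided in polynomial time.
\end{enumerate}
\end{prop}

We also use the nerve theorem, the theorems of F\'ary and Steinitz, and two facts of plane topology. A bounded polyhedral subset of the plane has connected complement exactly when its first homology vanishes. A compact surface in the sphere that deformation retracts to a graph has connected boundary exactly when the graph is a tree.

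\section{Main Results}

We begin with two consequences of the connectedness of zones.

\begin{lem}\label{lem:sep}
The following hold in a well-formed diagram of $\C$.
\begin{enumerate}
\item Suppose that two pieces of $\lambda_i$ have the same label $\sigma$. Then some simple closed curve $J$ crosses each of them once and otherwise lies in the zones $\sigma$ and $\sigma i$. Moreover, $\Gamma(\C)-i$ is disconnected.
\item Suppose that two crossings of $\lambda_i$ and $\lambda_j$ have the same label. Then these curves cross only twice, and the edge $ij$ lies on no cycle of $\Gamma(\C)$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), join the two pieces by an arc in each of the two zones to obtain $J$. The two arcs of $\lambda_i\setminus J$ lie on opposite sides of $J$, and each contains a crossing. So there are other curves on both sides of $J$, and none of them meets $J$.

For (2), let $p,q$ be the crossings and $\sigma$ their label. Join $p$ to $q$ by an arc in each of the zones $\sigma,\sigma i,\sigma j,\sigma ij$. These arcs cut the sphere into four regions. Looking near $p$, we see that the two arcs of $\lambda_i\setminus\{p,q\}$ and the two arcs of $\lambda_j\setminus\{p,q\}$ lie one in each region. Hence there is no further crossing. A connected union of other curves lies in one region, so it cannot meet both $\lambda_i$ and $\lambda_j$.
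\end{proof}

Write $\Lk(i)=\{\sigma\in\C: i\notin\sigma,\ \sigma i\in\C\}$. Part (1) gives the following.

\begin{cor}\label{cor:trace}
Suppose that $\Gamma(\C)-i$ is connected and that $i$ has at least two neighbors in $\Gamma(\C)$. In any well-formed diagram of $\C$, the labels of the successive pieces of $\lambda_i$ form a cycle in $Q(\C)$, without repeated vertices, contained in $\Lk(i)$.
\end{cor}

We call this cycle the \emph{trace} of $\lambda_i$.

\begin{lem}\label{lem:upper}
Well-formedness is in NP, and convex well-formedness is in $\ER$.
\end{lem}

\begin{proof}
A well-formed diagram has $|\C|$ faces, and its crossings have degree four. By Euler's formula it has fewer than $|\C|$ crossings. Its description as a labeled plane map is therefore a certificate of polynomial size.

Now suppose that the $n$ fields are convex. Choose coordinates in which no curve contains a vertical segment. Draw a vertical line through each crossing and through the leftmost and rightmost points of each curve, and then one extra line between any two consecutive lines. Replace each curve by the polygon inscribed at its points on these lines. Within a slab between consecutive lines, the arcs of the curves are strictly ordered by height, except possibly on one wall. Their chords are ordered in the same way, and nothing changes on the walls. So the new diagram is homeomorphic to the old one. It consists of convex polygons with $O(|\C|+n)$ vertices each. A real RAM can compute and check the arrangement of these polygons in polynomial time, and Proposition~\ref{prop:known}(3) applies.
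\end{proof}

\subsection{The classification of 3-sparse codes}

We regard a simplicial complex, including its empty face, as a code.

\begin{lem}\label{lem:thicken}
Let $\Delta$ be a simplicial complex embedded in the plane with connected complement. Then $\Delta$ has a convex well-formed diagram with the following property:
\begin{equation}\label{eq:adj}
\text{any two nonempty codewords that differ in one neuron have adjacent zones.}
\end{equation}
More precisely, the barycentric subdivision of $\Delta$ can be drawn in this diagram so that each barycenter lies in its own zone, and the edge joining two such codewords meets only their two zones.
\end{lem}

\begin{proof}
Draw $\Delta$ with straight edges inside a large triangle, triangulate the rest of the triangle, and join its corners to a new vertex $\infty$. Stellarly subdivide each face that is not in $\Delta$ but has all its vertices in $\Delta$. Now $\Delta$ is an induced subcomplex of a triangulated sphere $T$, and no vertex of $\Delta$ is adjacent to $\infty$.

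By Steinitz's theorem, $T$ is the boundary of a polytope. Apply a projective map that sends $\infty$ to infinity in the upward direction. The faces of $T-\infty$ become the lower faces. If the vertex $a$ is then at $(p_a,h_a)\in\R^2\times\R$, put $f_a(x)=\langle p_a,x\rangle-h_a$, and let $f=\max_a f_a$. The sets $\{a:f_a(x)=f(x)\}$ are exactly the nonempty faces $\tau$ of $T-\infty$. Choose a point $x_\tau$ for each of them, and define
\[
U_a=\{x: f_a(x)>f(x)-\eps\}.
\]
These sets are open and convex, and they are bounded for $a\in\Delta$. Take $\eps>0$ so small that $f_b(x_\tau)<f(x_\tau)-\eps$ whenever $b\notin\tau$, and so that at every point the functions within $2\eps$ of $f$ are indexed by a face. The latter is possible because an infeasible system of weak linear inequalities stays infeasible when its constants are changed slightly.

If $x\in\partial U_a\cap\partial U_c$ and $f_b(x)=f(x)$, then $abc$ is a triangle and no fourth function is within $2\eps$ of $f(x)$. Near $x$ the two boundaries are the nonparallel lines $f_b-f_a=\eps$ and $f_b-f_c=\eps$. So they cross, and no third boundary passes through $x$.

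The zone $\tau$ is the union, over $a\in\tau$, of the convex sets
\[
\{x:\ f_a-\eps<f_b\le f_a\text{ for }b\in\tau,\quad f_b\le f_a-\eps\text{ for }b\notin\tau\}.
\]
All of these contain $x_\tau$, so the zone is connected. The segment from $x_\tau$ to $x_{\tau c}$ meets only the zones $\tau$ and $\tau c$. The points $x_\tau$ subdivide barycentrically the domains of linearity of $f$, which form the cell complex dual to $T-\infty$. This gives the required drawing.

Finally, keep only the fields of the vertices of $\Delta$. Since $\Delta$ is induced, they realize $\Delta$. The new zone of a nonempty $\sigma$ is the union of the old zones $\tau$ whose vertices in $\Delta$ are exactly $\sigma$, and the segments above connect these to $x_\sigma$. By the nerve theorem the union of the remaining fields is homotopy equivalent to $\Delta$. Its first homology therefore vanishes, so the zone $\emptyset$ is connected.
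\end{proof}

\begin{thm}\label{thm:three}
For a 3-sparse code $\C$, the following are equivalent.
\begin{enumerate}
\item $\C$ is well-formed.
\item $\C$ is convex well-formed.
\item $\C$ arises by inner 0- and 1-piercings from a simplicial complex that embeds in the plane with connected complement.
\end{enumerate}
These conditions can be tested in polynomial time.
\end{thm}

\begin{proof}
Assume (3), and start with the diagram of Lemma~\ref{lem:thicken}. Draw a 0-piercing as a small circle inside a zone. Draw an inner 1-piercing at $[\sigma,\sigma a]$ as a small circle centered on a piece between $\sigma$ and $\sigma a$, which exists by \eqref{eq:adj}. Both operations preserve convexity, well-formedness and \eqref{eq:adj}. So (2) holds, and (2) implies (1).

Assume (1), and fix a well-formed diagram. If $j$ is a 0-piercing at $[\sigma,\sigma]$, then the zones $\sigma j$ and $\sigma$ are adjacent. If $j$ is a 1-piercing at $[\sigma,\sigma a]$, then $\lambda_j$ crosses $\lambda_a$, necessarily at a point labeled $\sigma$. So $\sigma j$ is adjacent to $\sigma$, and $\sigma aj$ to $\sigma a$. In both cases, erasing $\lambda_j$ leaves a well-formed diagram. We may therefore assume that $\C$ has no inner 0- or 1-piercing. We show that $\C$ is then a complex as in (3).

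\emph{Step 1: two curves cross at most twice.} Suppose that $\lambda_a$ and $\lambda_b$ cross, and let $\alpha$ be a component of $\lambda_a\cap U_b$. By sparsity, every piece of $\alpha$ is labeled $b$, or $bc$ for some $c$. Consecutive labels differ in one neuron. Hence
\begin{equation}\label{eq:dich}
\text{$\alpha$ contains a piece labeled $b$, or both ends of $\alpha$ have the same label $c$.}
\end{equation}
Suppose that there are more than two crossings. Lemma~\ref{lem:sep}(2) excludes the second alternative, so two different components of $\lambda_a\cap U_b$ contain pieces labeled $b$. The curve $J$ of Lemma~\ref{lem:sep}(1) lies in the disc $U_b$, and hence so does its inside. The inside contains one of the two arcs of $\lambda_a\setminus J$. This is impossible, because both arcs leave $U_b$.

\emph{Step 2: no field contains another.} A field contained in two others would be an inner 0-piercing, by sparsity, so there is no such field. Suppose that $N=\{b\ne a:U_b\subset U_a\}$ is nonempty for some $a$. If $b\in N$ and $U_c$ meets $U_b$, where $c\ne a,b$, it follows that $\lambda_c$ crosses $\lambda_b$. If $b$ had at most one neighbor in $\Gamma(\C)$, it would thus be an inner 0- or 1-piercing. So each $b\in N$ has at least two neighbors, none of which is $a$. For a neighbor $c\notin N$, the curve $\lambda_c$ meets $U_a$ without lying in it, so $c$ is a neighbor of $a$.

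Consequently some cycle of $\Gamma(\C)$ meets $N$. Indeed, if $N$ contains no cycle, take a maximal path in $N$ and extend it by two distinct edges, one at each end, to vertices $c,c'\notin N$. Either $c=c'$, or the path closes through $a$. Let $bc$ be an edge of the cycle with $b\in N$. By sparsity every crossing of $\lambda_b$ and $\lambda_c$ has label $a$. This contradicts Lemma~\ref{lem:sep}(2).

\emph{Step 3: $\C$ is a simplicial complex.} By Step 2, if two fields meet then their curves cross. The second alternative in \eqref{eq:dich} would make $abc$ a triangle of $\Gamma(\C)$, again contradicting Lemma~\ref{lem:sep}(2). So whenever $U_a$ meets $U_b$, the sets $a$, $b$ and $ab$ are codewords, and the zone $ab$ is adjacent to the other two. Thus $\C$ is a simplicial complex, namely the nerve of the fields.

\emph{Step 4: the embedding.} Nonempty intersections of two fields are discs, by Step 1. Nonempty intersections of three fields are zones, so they are connected. They are also simply connected, being intersections of discs in the plane. Hence the nerve theorem applies, and since the zone $\emptyset$ is connected, $H_1(\C)=0$.

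Choose a point in each zone $a$, and draw each edge $ab$ through the zones $a$, $ab$, $b$, without crossings. For $abc\in\C$, the resulting 3-cycle lies in $U_a\cup U_b\cup U_c$, which is contractible by the nerve theorem. The inside of the cycle therefore lies in this union and contains no other vertex. It is a face of the drawing, and we fill it in. This embeds $\C$ in the plane, and the complement is connected because $H_1(\C)=0$. This proves (3).

To test the conditions, delete inner 0- and 1-piercings in any order until none remains. By the argument above, $\C$ is well-formed exactly when the result is a simplicial complex that has $H_1=0$ and embeds in the plane. Each step takes polynomial time, the last by Proposition~\ref{prop:known}(4).
\end{proof}

\subsection{NP-completeness}

A curve that halves every zone of a diagram corresponds to a Hamilton cycle in the dual graph. This observation underlies Winkler's problem on extending Venn diagrams \cite{W,BKMRV}. We use piercings to force such a curve through prescribed edges. Following Demaine and Rudoy \cite{DR}, we then leave it one binary choice for each vertex of a multigraph $M$, so that it has to follow the boundary of a neighborhood of some $M_S$.

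\begin{defn}
Fix a well-formed diagram of a code $\B$ with $\Gamma(\B)$ connected. Consider a subgraph of the dual graph, drawn in the diagram, with vertex set $W$. Suppose that it consists of disjoint even cycles, called \emph{switches}, and a set $E$ of other edges. Suppose also that each vertex of a switch meets one edge of $E$, and each other vertex of $W$ meets two. A \emph{state} is a 2-regular graph on $W$ made of $E$ and a perfect matching of each switch. Together with a set $E_0\subseteq E$ of at least three edges, these data form a \emph{switching system} if
\begin{itemize}
\item[(S1)] every zone enclosed by a switch belongs to $W$;
\item[(S2)] every cycle of $Q(\B)$ that has its vertices in $W$ and contains $E_0$ is a state.
\end{itemize}
\end{defn}

Call a zone outside $W$ \emph{odd} if an odd number of the cycles of a state enclose it, and \emph{even} otherwise. Two states differ by a union of switches, so by (S1) this does not depend on the state. For each edge $e\in E_0$, with ends $\sigma\subset\tau$, perform a 1-piercing $j_e$ of $\B$ at $[\sigma,\tau]$. Let $W^+$ consist of $W$ and all the new codewords. With one more neuron $\gamma$, the \emph{code of the system} is
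\[
\C=\{\rho,\ \rho\gamma:\rho\in W^+\}\ \cup\ \{\rho\gamma:\rho\in\B\setminus W\text{ odd}\}\ \cup\ \{\rho:\rho\in\B\setminus W\text{ even}\}.
\]

\begin{lem}\label{lem:switch}
The code of a switching system is well-formed if and only if some state is a single cycle.
\end{lem}

\begin{proof}
If a state is a single cycle, take it as $\lambda_\gamma$. Since $\Gamma(\B)$ is connected, the old zones are discs in the sphere. So $\lambda_\gamma$ cuts each zone of $W$ into two connected parts. Of the other zones, it encloses exactly the odd ones. For each $e\in E_0$, draw $\lambda_{j_e}$ as a small loop around the point where $e$ crosses an old curve. This is a well-formed diagram of $\C$.

Conversely, consider any well-formed diagram of $\C$. The graph $\Gamma(\C)-\gamma$ is connected, since it contains $\Gamma(\B)$ and each $j_e$ is joined to the neuron in which the ends of $e$ differ. Also, $\gamma$ is joined to every $j_e$. By Corollary~\ref{cor:trace}, the trace of $\lambda_\gamma$ is a cycle contained in $\Lk(\gamma)=W^+$.

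Let $e\in E_0$ have ends $\sigma,\tau$. As $\lambda_\gamma$ crosses $\lambda_{j_e}$, the trace contains $\sigma j_e$ or $\tau j_e$. Each of these has only two neighbors in $W^+$, so the trace contains the path $\sigma,\ \sigma j_e,\ \tau j_e,\ \tau$. Replacing each such path by $e$ gives a cycle on vertices of $W$ that contains $E_0$. By (S2) this cycle is a state.
\end{proof}

\begin{thm}\label{thm:four}
Deciding whether a 4-sparse code is well-formed is NP-complete.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:upper} it suffices to prove hardness. Let $M$ be a plane 5-regular multigraph. Replace each vertex by a six-pointed star with vertices $h,r_1,\dots,r_6,t_1,\dots,t_6$ and triangles $hr_ir_{i+1}$ and $r_ir_{i+1}t_i$, with indices modulo 6. Its ten \emph{ports}, listed in cyclic order and grouped in pairs, are
\begin{equation}\label{eq:ports}
(t_1,t_2),\quad (r_3,t_3),\quad (r_4,t_4),\quad (r_5,t_5),\quad (r_6,t_6).
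\end{equation}
Assign these pairs, in order, to the five edge-ends at the vertex. Replace each edge of $M$ by two parallel paths, called \emph{wires}, between the corresponding pairs of ports. The wires are disjoint, have length at least two, and meet the stars only at their ends. Using extra vertices, complete the picture to a triangulated disc $\Delta$. Let $\B=\Delta$, with the diagram of Lemma~\ref{lem:thicken}.

Each star has one switch, the 12-cycle
\[
hr_1,\ \ hr_1r_2,\ \ hr_2,\ \ hr_2r_3,\ \ \dots,\ \ hr_6,\ \ hr_6r_1 .
\]
The set $E$ consists of the edges of the following paths of codewords:
\begin{align*}
&hr_1,\ \ h,\ \ hr_2;\\
&hr_i,\ \ r_i &&(3\le i\le 6);\\
&hr_ir_{i+1},\ \ r_ir_{i+1},\ \ r_ir_{i+1}t_i,\ \ r_it_i,\ \ t_i &&(1\le i\le 6);\\
&a_0,\ \ a_0a_1,\ \ a_1,\ \ a_1a_2,\ \ \dots,\ \ a_m &&\text{for each wire }a_0,\dots,a_m.
\end{align*}
Let $W$ be the set of codewords listed, and let $E_0$ consist of the edges of $E$ that have a singleton as one end.

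A switch encloses only the zone $h$, so (S1) holds. For (S2), let $K$ be a cycle on vertices of $W$ that contains $E_0$. Every singleton in $W$ meets two edges of $E_0$, so $K$ has no other edges at singletons. The only triangle in $W$ containing $r_it_i$ is $r_ir_{i+1}t_i$, so $K$ continues from $r_it_i$ to this triangle. Since $r_{i+1}t_i\notin W$, it continues to $r_ir_{i+1}$, and from there to $hr_ir_{i+1}$. Thus $K$ contains $E$. Its other edges form a perfect matching of the vertices of the switches. In $Q(\Delta)$ these vertices induce just the switches, so $K$ is a state.

Follow a state through a star. The matching that joins each $hr_i$ to $hr_ir_{i+1}$ connects the two ports of each pair in \eqref{eq:ports}. The other matching connects the second port of each pair to the first port of the next pair. These are the connections made by the boundary of a thin neighborhood of $M_S$ at a broken and an unbroken vertex, respectively. So some state is a single cycle exactly when some $M_S$ is a tree.

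The edges of $E_0$ join singletons to pairs. Hence the codewords of $W^+$ and of $\B$ have size at most three, and the code of the system is 4-sparse. It can be computed in polynomial time, the odd zones being read from the barycentric subdivision of $\Delta$. Lemma~\ref{lem:switch} and Proposition~\ref{prop:known}(1) finish the proof.
\end{proof}

We turn to inductively pierced codes. Convexity alone is no obstacle for them. The proof adapts the familiar representation of chordal graphs by polygons inscribed in a circle (see \cite{KK}).

\begin{prop}\label{prop:planar}
Every inductively pierced code is convex in the plane.
\end{prop}

\begin{proof}
We build a cyclic order on the codewords. After a piercing at $[\sigma,\tau]$, insert the new codewords as a block immediately after $\tau$. We claim that if no codeword contains both $i$ and $j$, then the order can be cut into two intervals, one avoiding $i$ and the other avoiding $j$. For two old neurons, put the block in the interval of $\tau$. This works because an old neuron that is missing from $\tau$ is missing from the whole block. If $j$ is the new neuron, use the block as one of the intervals.

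Place disjoint closed arcs $A_\rho$, for $\rho\in\C$, on a circle in this order. Let $U_i$ be the interior of the convex hull of the arcs $A_\rho$ with $i\in\rho$. The points between $A_\rho$ and its chord have label $\rho$. If no codeword contains both $i$ and $j$, then $U_i\cap U_j=\emptyset$, by the claim. If every codeword containing $i$ contains $j$, then $U_i\subseteq U_j$. By \cite[Proposition 4]{CJYZ}, a set of neurons that respects all such pairwise relations of an inductively pierced code is a codeword. So no other labels occur.
\end{proof}

To prove hardness for these codes, we need a switching system in the full code $2^{[n]}$. The next lemma uses Venn's classical doubling construction to place a large grid in a diagram of this code. A \emph{tour} is a simple closed curve that follows a Hamilton cycle of the dual graph, meeting each zone in one arc. Define words by $w_1=1$ and $w_{k+1}=w_k\,(k+1)\,w_k$. The $p$th letter of $w_k$ is one more than the exponent of 2 in $p$.

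\begin{lem}\label{lem:grid}
For each $s$, the code $2^{[2s]}$ has a well-formed diagram with a tour and a topological rectangle $R$ such that the following hold.
\begin{enumerate}
\item In $R$ the diagram consists of $2^s-1$ vertical and $2^s-1$ horizontal lines. The tour meets $R$ in $2^s$ horizontal segments, one through each row of cells.
\item Number the columns and rows from 0, and consider the cells not on the border of $R$. If two of them are joined in $Q(2^{[2s]})$, then they share a row or a column. A $4\times4$ block of them whose lowest coordinates are both odd induces only its grid edges.
\end{enumerate}
\end{lem}

\begin{proof}
Start with one circle and, as its tour, a curve that crosses it twice. Given $k$ curves and a tour, add the tour as $\lambda_{k+1}$. This halves every zone. Choose a crossing $z$ on $\lambda_{k+1}$, and let $\alpha$ be $\lambda_{k+1}$ minus a short arc around $z$. The boundary of a thin neighborhood of $\alpha$ meets each half zone once, so it is a tour of the new diagram. If the curves crossed by $\alpha$ spell the word $w$, then those crossed by the new tour spell $w$, then $k+1$, then $w$ reversed, then $k+1$.

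Always choosing the last crossing as $z$, we obtain $s$ curves and a tour that spells $w_s\,s$. Let $R$ be a thin rectangle along the part that spells $w_s$. Now perform $s$ more steps with $z$ outside $R$. Such a $z$ is always available, because each new tour crosses the newest curve close to the previous $z$. Each step turns the segments of the tour in $R$ into horizontal lines and puts a new segment on either side of each. This proves (1).

The vertical lines spell $w_s$. The horizontal lines spell the same word with its letters replaced by $2s,\dots,s+1$. Cells off the border are whole zones, so they have distinct labels. Hence a change of column changes the label within $[s]$, and a change of row changes it outside $[s]$. This gives the first assertion of (2). If $x$ is odd, the letters of $w_s$ in positions $x+1,x+2,x+3$ are distinct, which gives the second.
\end{proof}

The reduction below colors the squares of a grid so that the boundary between the colors is a Hamilton cycle. A similar use of \cite{DR} appears in the proof that Yin-Yang puzzles are NP-complete \cite{DLRU}.

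\begin{thm}\label{thm:pierced}
Deciding whether an inductively pierced code is well-formed is NP-complete. This holds even for codes obtained from a full code $2^{[n]}$ by 2-piercings, where $n$ is part of the input.
\end{thm}

\begin{proof}
Let $M$ be a plane 5-regular multigraph. Take the diagram of Lemma~\ref{lem:grid}, where $2^s$ is sufficiently large but polynomial in the size of $M$. Draw the dual graph so that the cell $(x,y)$ is the lattice point $(x,y)$. Call the unit squares of this grid \emph{pixels}, and name each by its upper left corner. A pixel is a \emph{node} if both coordinates are even, a \emph{blank} if both are odd, and a \emph{link} otherwise. Each link lies between two nodes.

The rows of pixels lie alternately on the two sides of the tour. In the sphere, color the side containing the even rows black and the other side white. The black set is a disc, nodes are black, and blanks are white. We will recolor pixels in a large square $\Omega$ that has nodes at its corners and stays away from the border of $R$. As long as no $2\times2$ block of pixels is monochromatic or a checkerboard, the boundary of the black set is a 2-regular spanning subgraph of the dual graph. This condition is automatic for a block whose node is black and whose blank is white, since these are diagonally opposite.

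First make all links in $\Omega$ white. Each change cuts a black disc in two. So the black set becomes a disjoint union of discs, each containing a node of $\Omega$, and each node in the interior of $\Omega$ is a disc by itself.

Next, for each vertex of $M$, place in the interior of $\Omega$ a translate by an even vector of the following \emph{patch}. The four corners are not part of it.
\[
\begin{array}{r|ccccc}
 & x=0&1&2&3&4\\ \hline
y=3 & &\square&\blacksquare&\square& \\
2 &\blacksquare&X&X&\square&\blacksquare\\
1 &\square&X&Y&Y&\blacksquare\\
0 &\blacksquare&X&X&X&\blacksquare\\
-1 & &\square&\blacksquare&\square&
\end{array}
\]
Either all $X$ are black and both $Y$ are white, or the reverse. Inspection shows that the condition on $2\times2$ blocks holds in both cases. The permanently black pixels form five arms, which lead to the \emph{terminal} nodes $(0,0)$, $(0,2)$, $(2,4)$, $(4,0)$ and $(2,-2)$. When the $X$ are black, they form a disc that joins the five arms. When they are white, the arms are separate, and the $Y$ merely extend the right arm.

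For each edge of $M$, join the appropriate terminals by a black path of nodes and links outside the patches. We take these paths to be disjoint, and we place the patches so that no two share a row or a column. Such a layout has polynomial size and can be found in polynomial time. For instance, subdivide $M$ to make it simple, take a straight-line grid drawing \cite{FPP}, and apply a linear map that separates the coordinates of the vertices. Then enlarge the drawing and replace its edges by staircases, rerouted near each patch to reach the terminals in cyclic order.

Finally, attach the unused black discs one at a time. While one remains, some white link joins a node of an unused disc to a permanently black node already in use. This link lies outside the patches, and we make it black. Gluing on a disc in this way does not change the topology of the part in use.

Let $S$ be the set of vertices at which the $X$ are white. The black set is now a surface that deformation retracts to $M_S$. Its boundary $K_S$ is a 2-regular spanning subgraph of the dual graph, and it is a single cycle exactly when $M_S$ is a tree.

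In each patch, the boundary of the union of the $X$ and $Y$ pixels is a 12-cycle with no chord in the grid. Take these cycles as the switches. Exchanging the colors of $X$ and $Y$ changes $K_S$ exactly on the edges of that switch. Since both graphs are 2-regular, the edges of a switch lie alternately in and out of $K_S$. Let $W=\B=2^{[2s]}$, and let $E=E_0$ be the set of edges of $K_S$ outside the switches. The states are then the graphs $K_S$, and (S1) is trivial.

The switch of the displayed patch lies in the block $1\le x\le4$, $-1\le y\le2$. By Lemma~\ref{lem:grid}(2), the vertices of all the switches therefore induce just the switches in $Q(\B)$. A cycle containing $E$ consists of $E$ and a perfect matching of these vertices, so (S2) holds.

The code of this system is the full code on $[2s]\cup\{\gamma\}$ with one 2-piercing at $[\sigma,\tau\gamma]$ for each edge $\sigma\subset\tau$ of $E$. It is inductively pierced, has $O(4^s)$ codewords, and can be computed in polynomial time. The theorem follows from Lemmas~\ref{lem:upper} and \ref{lem:switch} and Proposition~\ref{prop:known}(1).
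\end{proof}

\subsection{Convex well-formed codes}

Stretchability has been used to prove hardness for intersection graphs of segments and of convex sets \cite{KM,Sch}, and for convex codes \cite{KLR}. As in \cite{KM}, we force the order of the crossings along each line. Here this is done by Corollary~\ref{cor:trace}.

\begin{defn}
Let $\A$ be a simple arrangement of $n\ge3$ pseudolines. The code $\C(\A)$ has a neuron for each pseudoline and for each cell. Its nonempty codewords are the following.
\begin{itemize}
\item For each edge of $\A$, lying on pseudoline $i$ between the cells $F$ and $F'$: the codewords $F$, $F'$, $iF$, $iF'$ and $iFF'$, and also $FF'$ if the edge is unbounded.
\item For the crossing of $i$ and $j$: the codeword $ij$, the codewords $ijF$ for the four cells at the crossing, and the codewords $ijFF'$ for the four pairs of these cells that share an edge.
\end{itemize}
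\end{defn}

This code is 4-sparse and has $O(n^2)$ codewords.

\begin{lem}\label{lem:draw}
The code $\C(\A)$ is well-formed. If $\A$ is stretchable, then it is convex well-formed.
\end{lem}

\begin{proof}
Draw the pseudolines as graphs $y=p_i(x)$. Use straight lines if $\A$ is stretchable. Otherwise use smooth graphs that cross transversally and are horizontal far to the left and right. Put $f_i=y-p_i(x)$ and $f_0=r^2-x^2-y^2$, with $r$ large. For a cell $F$, let $s_i\in\{\pm1\}$ be the sign of $f_i$ on $F$, and let $s_0=1$. Define
\begin{align*}
U_i&=\{|f_i|<3\eps,\ f_0>3\eps\},\\
U_F&=\{s_if_i>-\eps\ \ (0\le i\le n),\quad s_if_i+s_jf_j>\eps\ \ (0\le i<j\le n)\}.
\end{align*}
For small $\eps$ these sets are topological discs: a thin strip along a pseudoline, and a slightly altered copy of $F\cap\{f_0>0\}$. For straight lines they are convex, because $f_0$ is concave.

For small $\eps$, at most two of $|f_0|,\dots,|f_n|$ are at most $4\eps$ at any point. Where none is, we see a shrunken copy of each cell $F$, labeled $F$, and the outside, labeled $\emptyset$. Where exactly one is, we see a band. Across the band along an edge on $i$, inside the circle, the labels are $F,\ iF,\ iFF',\ iF',\ F'$. Across a band along the circle they are $F,\ \emptyset$.

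Where $|f_i|$ and $|f_j|$ are both at most $4\eps$, use the coordinates $(u,v)=(f_i,f_j)/\eps\in[-4,4]^2$. The cell in the first quadrant has the field
\[
\{u>-1,\ v>-1,\ u+v>1\},
\]
and the other cells have its reflections in the axes. Fields of opposite cells are disjoint. Those of the two upper cells overlap in $\{|u|<1,\ v>1+|u|\}$, and their boundaries cross at $(0,1)$.

If $i,j\ge1$, the strips are $|u|<3$ and $|v|<3$. Their intersection is divided into nine connected zones. These are the diamond $|u|+|v|<1$ labeled $ij$, four overlaps labeled $ijFF'$, and four remaining parts labeled $ijF$. Outside the intersection, the picture continues that of the bands.

If $j=0$, only the two upper cells are present, and the only strip is $\{|u|<3,\ v>3\}$. The one new zone is the part of the overlap with $v<3$, labeled $FF'$. The other parts continue zones of the bands.

In all cases the curves meet only in simple crossings. Two pseudolines cross once, a cell has at most one edge on each pseudoline, and two cells share at most one edge. So each codeword of $\C(\A)$ labels exactly one face.
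\end{proof}

\begin{lem}\label{lem:stretch}
If $\C(\A)$ is convex well-formed, then $\A$ is stretchable.
\end{lem}

\begin{proof}
Fix a convex well-formed diagram and a pseudoline $i$. From left to right, let $j_1,\dots,j_{n-1}$ be the pseudolines that $i$ crosses, let $F_0,\dots,F_{n-1}$ be the cells just above it, and let $G_0,\dots,G_{n-1}$ be the cells just below it. From the list of codewords, $\Lk(i)$ consists of the terms of the cyclic sequence
\begin{gather*}
F_0G_0,\ \ F_0,\ \ j_1F_0,\ \ j_1F_0F_1,\ \ j_1F_1,\ \ F_1,\ \ j_2F_1,\ \ \dots,\ \ F_{n-1},\\
F_{n-1}G_{n-1},\ \ G_{n-1},\ \ \dots,\ \ G_1,\ \ j_1G_1,\ \ j_1G_0G_1,\ \ j_1G_0,\ \ G_0,
\end{gather*}
and only consecutive terms differ in one neuron. In the crossing graph, cells that share an edge are joined, and each pseudoline is joined to the cells along it. So this graph stays connected when $i$ is deleted. By Corollary~\ref{cor:trace}, the trace of $\lambda_i$ is the whole displayed cycle.

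Choose points $a_i,b_i\in\lambda_i$ on the pieces labeled $F_0G_0$ and $F_{n-1}G_{n-1}$. Each of the two arcs of $\lambda_i$ from $a_i$ to $b_i$ passes once through each of $U_{j_1},\dots,U_{j_{n-1}}$, in this order. Let $L_i$ be the segment from $a_i$ to $b_i$. It lies in $\overline{U_i}$.

For two pseudolines $i$ and $j$, the curves $\lambda_i$ and $\lambda_j$ thus cross exactly four times, and $a_i,b_i$ lie in different components of $\lambda_i\setminus\overline{U_j}$. Seen from a point of $U_i\cap U_j$, both curves are graphs of radial functions. So $U_i\cup U_j$ is bounded by a simple closed curve made of four arcs, taken alternately from $\lambda_i$ and $\lambda_j$. On this curve, $a_i$ and $b_i$ separate $a_j$ from $b_j$. The segments $L_i$ and $L_j$ lie in the closed disc that it bounds, so they meet at a point $q_{ij}$. They are not collinear, because neither contains an end of the other.

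No codeword contains three pseudolines. By general position, the convex sets $\overline{U_i}\cap\overline{U_{j_t}}$ are therefore pairwise disjoint. Each of them contains a chord of $U_i$ that joins the two components of $\lambda_i\cap U_{j_t}$. These chords are disjoint and separate $a_i$ from $b_i$, so $L_i$ meets them in the order $t=1,\dots,n-1$. The disjoint intervals $L_i\cap\overline{U_{j_t}}$ then occur in this order, and hence so do the points $q_{ij_t}$.

The directed lines through the $L_i$ thus meet one another in the orders prescribed by $\A$. Let $d_i=b_i-a_i$. For $i<j<k$, the three crossings occur in $\A$ in the order $ij,\ ik,\ jk$ or its reverse. The identity
\[
q_{jk}-q_{ij}=(q_{ik}-q_{ij})+(q_{jk}-q_{ik})
\]
then shows that $d_j$ is a positive combination of $d_i$ and $d_k$. So $d_1,\dots,d_n$ lie in angular order in an open half-plane. After a rotation, and a reflection if necessary, all the lines point to the right and have the correct order at the far left.
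\end{proof}

\begin{thm}\label{thm:convex}
Deciding whether a code is convex well-formed is $\ER$-complete. This holds even for codes that are 4-sparse and well-formed.
\end{thm}

\begin{proof}
Membership is Lemma~\ref{lem:upper}. The code $\C(\A)$ can be computed in polynomial time. By Lemmas~\ref{lem:draw} and \ref{lem:stretch}, it is always well-formed, and it is convex well-formed exactly when $\A$ is stretchable. Now apply Proposition~\ref{prop:known}(2).
\end{proof}

\section{Discussion}

The standing hypothesis of \cite{HMO} is that a code is well-formed and convex in the plane. For 3-sparse codes, Theorem~\ref{thm:three} lets one check this directly from the codewords. In general, Proposition~\ref{prop:planar} and Theorem~\ref{thm:pierced} show that checking it is NP-hard, even when a piercing order is known. This limits what algebraic signatures can do. For fixed $d$, the binomials of degree at most $d$ in the toric ideal of a code can be listed in polynomial time. So unless $\mathrm P=\mathrm{NP}$, no polynomial-time test on these binomials characterizes the well-formed codes, even among inductively pierced codes or among 4-sparse codes.

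For diagrams in which all the fields have a common region, Bultena, Gr\"unbaum, and Ruskey \cite{BGR} gave a combinatorial criterion for the existence of an equivalent convex diagram. Theorem~\ref{thm:convex} shows that sparse codes behave differently. Unless $\mathrm{NP}=\ER$, convex well-formedness has no combinatorial certificates that can be checked in polynomial time.

Two restricted problems are not addressed by our results. The codes in Theorem~\ref{thm:pierced} are $k$-inductively pierced with $k$ logarithmic in the number of codewords, and it would be useful to have an explicit description of the well-formed ones for each fixed $k$. We also do not know the complexity of convex well-formedness for inductively pierced codes. This property lies between having a well-formed diagram of circles, which is easy to test \cite{CJYZ}, and having any well-formed diagram, which we have shown to be NP-complete.

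\end{document}
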